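# The Computational Cost of Learning Stabilizer Structure from Noisy Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilizer group of a pure $n$-qubit state can be learned in polynomial time, whatever its nullity $t$. If every copy suffers Pauli noise of total probability $\lambda$, polynomially many Bell samples still determine the group to accuracy $\varepsilon$, but the known algorithms take time exponential in $t$ unless the noise is weak. Tang and Steckmann asked whether this cost is necessary. We answer the question for every learner that measures $k$ copies at a time. The cost is governed by the single parameter $\kappa=\lambda/(\varepsilon k)$. Any such learner, even one with adaptive measurements and $0.99t$ qubits of persistent memory, can be turned into an algorithm for learning parity with noise (LPN) in dimension $t$ at noise rate of order $\kappa$. Conversely, we give a learner that finds $n-t$ independent approximate stabilizers in time $e^{O(\kappa t)}$ times a polynomial. If the known attacks on low-noise LPN are optimal up to a constant in the exponent, the complexity of this task in the low-noise range is therefore $\exp\Theta(\lambda t/\varepsilon k)$. For global depolarizing noise the exponent becomes $\kappa t/(n-t)$, up to a logarithm. Under coherent errors the problem stays hard with no restriction on measurements. The main tool is an exact factorization: independent depolarizing noise on $k$ copies contains a random unitary, of strength $\lambda/k$, that is common to all of them.

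## I. Introduction

A pure state of stabilizer nullity $t$ is a Clifford image of a $t$-qubit state padded with zeros. Finding its stabilizer group exposes this compression, and is the first step in tomography and certification of states with little magic. Without noise the step is cheap. Bell difference samples commute with every stabilizer, so Gaussian elimination recovers the group in time polynomial in $n$, for every $t$ [2–4].

Tang and Steckmann [1] studied what remains of this when each copy passes through a Pauli channel. The stabilizers survive as conjugation symmetries of the noisy state, and polynomially many Bell samples identify them. The running time behaves differently. Their algorithms are polynomial when $\lambda\lesssim\varepsilon/t$ for general Pauli noise, or $\lambda\lesssim\varepsilon(n-t)/t$ for global depolarizing noise. Beyond these thresholds they pay $2^t$ or $4^t$. Zabokritskiy [5] extended the $2^t$ bound to every fixed depolarizing strength below one. Agnostic tomography [6] is also exponential in $t$. Ref. [1] leaves open whether the exponential cost and the thresholds are inherent, and notes that any such lower bound must be computational.

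Noisy Bell samples resemble noisy linear equations, so LPN is the natural source of hardness. Such a connection is known when the measurements are imposed on the learner [7]. A learner that holds the states has more options. It can choose bases adaptively, detect errors with swap tests, and purify several copies into a better one [8, 9]. With enough copies in hand it can remove almost all the noise. A reduction must therefore manufacture the noisy quantum states themselves, and its strength must depend on how many copies are processed together.

We give such a reduction. Its starting point has a classical analogue. Given $k$ observations of a vector with independent Gaussian errors, one can subtract out everything except the mean error, whose variance is $k$ times smaller. Conversely, all $k$ observations can be regenerated from their mean, a device used in average-case reductions under the name Gaussian cloning [10]. We show that depolarizing noise splits in the same way. The mean error is a random unitary applied to every copy, and the remainder is an efficient channel that does not depend on the state. Copies carrying only the mean error can be built by symmetrizing LPN samples. It follows that, on our hard states, no measurement on $k$ copies gains more than a factor $O(k)$ in effective noise rate, which purification already achieves.

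## II. Summary of Results

### A. Problem Setup

Throughout, $1\le t<n$, $0<\lambda\le1/4$, $0<\varepsilon\le1/10$ and $d=2^n$. Implied constants are absolute.

#### 1. Purity loss and noise

We label Hermitian Paulis $\sigma_g$ by $g\in\mathbb F_2^{2n}$. The unsigned stabilizer group of a pure state $\psi=|\psi\rangle\langle\psi|$ is a subspace $S$, and the nullity of $\psi$ is $n-\dim S$. As in Ref. [1], the error of a subspace $H$ on a state $\rho$ is the purity lost by twirling over $H$:

$$
\Delta_\rho(H)=\operatorname{tr}\rho^2-\mathop{\mathbb E}_{g\in H}\operatorname{tr}(\rho\,\sigma_g\rho\,\sigma_g)=\tfrac12\mathop{\mathbb E}_{g\in H}\|\rho-\sigma_g\rho\,\sigma_g\|_2^2 .
\tag{1}
$$

*Pauli noise* means an unknown Pauli channel with total error probability at most $\lambda$. *Depolarizing noise* is the special case $\mathcal E_{\lambda'}(\psi)=(1-\lambda')\psi+\lambda' I/d$ with $\lambda'\le\lambda$.

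**Problem II.1.** The input consists of copies of $\rho=\mathcal E(\psi)$, where $\psi$ has nullity at most $t$. With probability at least $2/3$, output a commuting subspace $H$ with $\Delta_\rho(H)\le\varepsilon$ and

- ***Compression:*** $\dim H\ge n-t$;
- ***Containment:*** $S\subseteq H$.

Containment is the problem of Ref. [1]. It implies Compression, which asks for a Clifford frame with at most $t$ active qubits. Our lower bounds hold for the easier task.

#### 2. Learners

**Definition II.2.** A *$(k,m)$-learner* works in rounds. In each round it receives $k$ copies of $\rho$ and runs an arbitrary quantum computation on them and on its memory. Between rounds it keeps classical data and at most $m$ qubits. Its time $T$ is a worst-case bound on the number of quantum gates, classical operations and qubits received.

In particular, there are at most $T/k$ rounds and $O(T)$ bits of classical memory. Algorithms based on Bell sampling are $(2,0)$-learners. We call

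$$
\kappa=\frac{\lambda}{\varepsilon k}
$$

the *effective noise rate*.

#### 3. Parity with noise

In $\mathrm{LPN}_q(N,\mu)$ one must recover a uniform secret $s\in\mathbb F_q^N$, with probability at least $3/5$, from independent samples $(x,b)$. Here $x\in\mathbb F_q^N$ is uniform. With probability $1-\mu$ the label is $b=s\cdot x$, and otherwise it is uniform in $\mathbb F_q$.

Guessing $N$ correct equations takes about $e^{\mu N}$ trials when $\mu$ is small [11]. At low noise, the known classical and quantum attacks improve this only by a constant factor in the exponent [12, 13].

**Assumption II.3 (Low-noise LPN).** There is a constant $c>0$ such that, for large $N$, $q$ a power of two and $\mu\le1/\ln N$, quantum algorithms for $\mathrm{LPN}_q(N,\mu)$ need time $e^{c\mu N}$.

The three theorems below are unconditional. The assumption serves only to convert the reductions into lower bounds, and for Pauli noise only $q=2$ is needed.

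### B. Main Results

#### 1. Reduction and algorithms

**Theorem II.4 (Reduction).** *Let $t-m$ exceed a sufficiently large constant. Suppose a $(k,m)$-learner solves Compression in time $T\le2^{(t-m)/5}$. Then a quantum algorithm solves $\mathrm{LPN}_q(N,\mu)$ in time $T^{O(1)}$, where*

$$
\mu=\frac{\kappa}{6+\kappa},\qquad
(q,N)=\begin{cases}(2,\ t)&\text{for Pauli noise,}\\[2pt] \big(2^{n-t},\ \lfloor t/(n-t)\rfloor\big)&\text{for depolarizing noise.}\end{cases}
$$

**Theorem II.5 (Algorithms).** *For every $k\ge2$ there are $(k,0)$-learners with the following running times, up to a factor $\mathrm{poly}(n,k,1/\varepsilon)$:*

- *(a) $e^{O(\kappa t)}$ for Compression under Pauli noise;*
- *(b) $e^{O(\kappa t\ln(2+1/\kappa))}$ for Containment under Pauli noise;*
- *(c) $n^{O\left(\frac{n}{n-t}\ln(1+\kappa)\right)}$ for Containment under depolarizing noise.*

**Corollary II.6 (Time versus number of copies measured jointly).** *Suppose Assumption II.3 holds. Let $t$ be large, $k\ge2$ and $m\le0.99t$. With $N$ as in Theorem II.4, suppose that $\kappa\le1/\ln t$ and $\kappa N\ge\ln(nk/\varepsilon)$. Then the optimal time $T$ of a $(k,m)$-learner for Compression under Pauli noise satisfies*

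$$
\ln T=\Theta\!\left(\frac{\lambda t}{\varepsilon k}\right).
$$

*Under depolarizing noise, for both tasks, $\ln T$ lies between $\Omega(\kappa t/(n-t))$ and $O(\kappa t\ln n/(n-t))$.*

*Proof.* Here $\kappa/7\le\mu\le1/\ln N$ and $N\ge\ln^2t$. Theorem II.4 gives $T\ge\min\{2^{t/500},e^{\Omega(\kappa N)}\}=e^{\Omega(\kappa N)}$. The hypothesis $\kappa N\ge\ln(nk/\varepsilon)$ absorbs the polynomial factors in Theorem II.5. ∎

If the error is the same unitary on every copy, the gain from $k$ disappears.

**Theorem II.7 (Coherent errors).** *Let $t$ be large. Suppose an algorithm receives copies of a pure state $\chi$ with $|\langle\psi|\chi\rangle|^2\ge1-\lambda$, where $\psi$ has nullity at most $t$. Suppose that with probability $2/3$ it outputs a subspace $H$ with $\dim H\ge n-t$ and $\Delta_\psi(H)\le\varepsilon$. If its time is $T\le2^{t/5}$, then $\mathrm{LPN}_2(t,\lambda/(\lambda+6\varepsilon))$ can be solved in quantum time $T^{O(1)}$. No restriction is placed on measurements or memory.*

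#### 2. Discussion

For Bell sampling, the results explain both polynomial-time thresholds of Ref. [1]. Grant Assumption II.3 and let $N=\omega(\ln^2n)$. Polynomial time is then impossible once $\lambda=\omega(\varepsilon\ln n/t)$ under Pauli noise, and once $\lambda=\omega(\varepsilon(n-t)\ln n/t)$ under depolarizing noise. This holds for all measurements on a constant number of copies. For $n-t=\Omega(n)$, in contrast, Theorem II.5(c) replaces the $2^t$ cost under depolarizing noise by $n^{O(\ln(1/\varepsilon))}$, using two-copy measurements.

| Noise and task | Earlier cost beyond the thresholds | Upper bound here | Lower bound here |
|---|---|---|---|
| Pauli, Compression | $2^t$ or $4^t$ [1] | $e^{O(\kappa t)}$ | $e^{\Omega(\kappa t)}$ |
| Pauli, Containment | $2^t$ or $4^t$ [1] | $e^{O(\kappa t\ln(1/\kappa))}$ | $e^{\Omega(\kappa t)}$ |
| Depolarizing, both | $2^t$ [1, 5] | $n^{O(\kappa t/(n-t))}$ | $e^{\Omega(\kappa t/(n-t))}$ |

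*Table I. Running times in the range of Corollary II.6. The last column uses Assumption II.3.*

The simplest case has one unknown stabilizer, $t=n-1$, with $\lambda$ and $\varepsilon$ constant. Compression then takes time $2^{\Theta(n/k)}$ for $\ln n\lesssim k\lesssim n/\ln n$, and is polynomial exactly when $k=\Omega(n/\ln n)$. Weaker assumptions give weaker conclusions. For example, superpolynomial quantum hardness of LPN at Alekhnovich's rate $\Theta(N^{-1/2})$ [14] already excludes polynomial time for $k\le\sqrt n$.

Earlier lower bounds for restricted measurements mostly count copies. Examples are the $\Omega(2^t)$ bound for learning stabilizer groups from single copies [15], and tradeoffs with entanglement or memory [16, 17]. Such bounds cannot give our result, because two-copy measurements already achieve polynomial copy complexity [1]. On the computational side, Ref. [18] gives low-degree evidence of hardness for restricted measurements. Ref. [19] proves that finding conjugation symmetries of general mixed states is QSZK-hard. Our states instead have fidelity at least $3/4$ with a pure state, and their noise channel is known.

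### C. Organization

Section III collects standard facts. Section IV proves the factorization of depolarizing noise. Section V uses it to prove Theorems II.4 and II.7. Section VI, which depends only on Section III, proves Theorem II.5. Appendix A analyzes the purification step.

## III. Preliminaries

### A. Paulis and Bell Difference Sampling

Write $\langle g,h\rangle$ for the symplectic form, $C(H)$ for the symplectic complement of $H$, and $\operatorname{rad}(H)=H\cap C(H)$.

If $\rho=\sum_ga_g\sigma_g$, then $\Delta_\rho(H)=d\sum_{g\notin C(H)}a_g^2$. So the loss is monotone in $H$. For $\rho=\mathcal E(\psi)$, the coefficients vanish outside $C(S)$, and each is the coefficient of $\psi$ times a factor in $[1-2\lambda,1]$. Hence

$$
\Delta_\rho(H+S)=\Delta_\rho(H),\qquad \tfrac14\Delta_\psi(H)\le\Delta_\rho(H)\le\Delta_\psi(H).
\tag{2}
$$

For $\rho=\mathcal E_\lambda(\psi)$ we have exactly $\Delta_\rho=(1-\lambda)^2\Delta_\psi$. The next fact is a form of the compatibility lemma of Ref. [1].

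**Observation III.1.** *If $\Delta_\rho(H)<1/8$, then $H$ is commuting.*

*Proof.* If $g,h\in H$ anticommute, the squared expectations of $\sigma_g,\sigma_h,\sigma_{g+h}$ in $\psi$ sum to at most one. By Eq. (1), $\Delta_\psi(\operatorname{span}\{g,h\})\ge1/2$. Now use monotonicity and Eq. (2). ∎

A Bell difference sample $b$ of a state $\varrho$ is the sum of the outcomes of two independent Bell measurements on $\varrho^{\otimes2}$. Its distribution satisfies [1]

$$
\mathbb E(-1)^{\langle b,g\rangle}=\operatorname{tr}(\varrho\,\sigma_g)^4 .
\tag{3}
$$

### B. Two Probabilistic Facts

We use Lévy's concentration inequality [20]. If $\phi$ is uniform on the unit sphere of $\mathbb C^{d'}$ and $f$ is real and $\Lambda$-Lipschitz, then $\Pr[|f-\mathbb Ef|>y]\le2e^{-\Omega(d'y^2/\Lambda^2)}$. For $J$ such functions, a union bound gives

$$
\mathbb E\max_{i\le J}|f_i-\mathbb Ef_i|=O\Big(\Lambda\sqrt{\ln(2J)/d'}\Big).
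\tag{4}
$$

**Lemma III.2.** *Let $y_1,\dots,y_{M+1}$ be i.i.d. vectors and let $W$ be a subspace of dimension at most $\ell$. Then $\Pr[y_{M+1}\in W\setminus\operatorname{span}(y_1,\dots,y_M)]\le\ell/(M+1)$.*

*Proof.* The vectors $y_i$ that lie in $W$ but outside the span of all the others are linearly independent. There are at most $\ell$ of them, and each index is equally likely to be one. ∎

## IV. The Common Part of Independent Noise

### A. An Exact Factorization

Consider $k$ registers of $n$ qubits. Let $P$ be uniform among the $4^n$ Hermitian Paulis, let $P_j$ be $P$ acting on register $j$, and put $\mathrm{ad}_j(Y)=[P_j,Y]$. Define

$$
\mathcal L=-\tfrac12\mathbb E_P\sum_j\mathrm{ad}_j^2,\qquad
\mathcal L_{\rm com}=-\tfrac12\mathbb E_P\Big(\sum_j\mathrm{ad}_j\Big)^2,\qquad
\mathcal L_{\rm rel}=-\tfrac12\mathbb E_P\sum_{i<j}(\mathrm{ad}_i-\mathrm{ad}_j)^2 .
$$

Each is a Lindblad generator with Hermitian jump operators.

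**Lemma IV.1 (Factorization).** *Let $\tau=-\ln(1-\lambda)/k$. Then*

$$
\mathcal E_\lambda^{\otimes k}=e^{\tau\mathcal L_{\rm rel}}\circ e^{\tau\mathcal L_{\rm com}} .
\tag{5}
$$

*The channel $e^{\tau\mathcal L_{\rm rel}}$ can be implemented to diamond-norm error $\delta$ in time $\mathrm{poly}(n,k,1/\delta)$.*

*Proof.* We have $-\frac12\mathbb E_P\,\mathrm{ad}_j^2(Y)=\mathbb E_P\,P_jYP_j-Y$. The first term on the right replaces register $j$ by $I/d$. Therefore $\mathcal E_\lambda^{\otimes k}=e^{k\tau\mathcal L}$.

Expanding the squares, the cross terms cancel, so $k\mathcal L=\mathcal L_{\rm com}+\mathcal L_{\rm rel}$. The map $\mathcal L$ commutes with conjugation by any unitary on a single register. It therefore commutes with every $\mathrm{ad}_j$, and hence with $\mathcal L_{\rm com}$. So $\mathcal L_{\rm com}$ and $\mathcal L_{\rm rel}$ commute, and Eq. (5) follows.

For the implementation assume $k\ge2$, take $J\ge k$, and put $h^2=\tau\binom k2/J\le k/J$. In one step, choose $P$, a pair $i<j$ and a sign at random, and apply $e^{\pm\mathrm ih(P_i-P_j)}$. This is a product of two Pauli rotations. Since $\|\mathrm{ad}_i-\mathrm{ad}_j\|_\diamond\le4$, the averaged step is

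$$
\mathbb E\cos\big(h(\mathrm{ad}_i-\mathrm{ad}_j)\big)=\mathrm{id}+\frac\tau J\mathcal L_{\rm rel}+O(h^4)=e^{\tau\mathcal L_{\rm rel}/J}+O(h^4).
$$

After $J$ steps the error is $O(Jh^4)=O(k^2/J)$. ∎

### B. The Common Factor on Pure States

For $0<a\le1$, define the *tilted state*

$$
|\chi\rangle=\sqrt a\,|\psi\rangle+\sqrt{1-a}\,|u\rangle,\qquad \Theta_a(\psi)=\mathbb E_u|\chi\rangle\langle\chi|^{\otimes k},
\tag{6}
$$

where $u$ is a uniform unit vector orthogonal to $\psi$. All $k$ registers share the same $u$.

**Lemma IV.2.** *With $a=e^{-\tau}$, every pure state satisfies $\|e^{\tau\mathcal L_{\rm com}}(\psi^{\otimes k})-\Theta_a(\psi)\|_1\le3kd^{-1/4}$.*

*Proof.* Let $U$ be Brownian motion on the unitary group at time $\tau$. It is the limit in law of a product of $J$ independent factors $e^{\pm\mathrm i\sqrt{\tau/J}\,P}$. The expansion used above gives

$$
e^{\tau\mathcal L_{\rm com}}(Y)=\mathbb E\,U^{\otimes k}YU^{\dagger\otimes k}
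$$

for every number $k$ of registers.

The Paulis are an orthogonal basis of the Hermitian matrices and have equal norms, so the law of $U$ is invariant under conjugation. Apply this to the unitaries fixing $|\psi\rangle$. Up to a phase, $U|\psi\rangle=\sqrt F|\psi\rangle+\sqrt{1-F}|u\rangle$, where $u$ is as in Eq. (6) and is independent of $F$. It remains to show that $F$ is close to $a$.

On one register, $\mathcal L_{\rm com}=\mathcal L$. Thus $\mathbb EF=a+(1-a)/d\ge a$.

On two registers, $\mathcal L_{\rm com}=\mathcal L-\mathbb E_P\,\mathrm{ad}_1\mathrm{ad}_2$. Put $\omega=U\psi U^\dagger$. The number $\operatorname{tr}(\psi[P,\omega])=\operatorname{tr}(P[\omega,\psi])$ is purely imaginary. Its mean squared modulus over $P$ is $\|[\omega,\psi]\|_2^2/d=2F(1-F)/d$. Therefore

$$
\frac{\mathrm d}{\mathrm d\tau}\mathbb EF^2=\mathbb E\operatorname{tr}\big[\psi^{\otimes2}\mathcal L_{\rm com}(\omega^{\otimes2})\big]=\mathbb E\Big[2F\Big(\frac1d-F\Big)+\frac{2F(1-F)}d\Big]\le-2\,\mathbb EF^2+\frac2d .
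$$

Integrating gives $\mathbb EF^2\le a^2+1/d$, and hence $\mathbb E(F-a)^2\le1/d$.

For the same $u$, the vectors with parameters $F$ and $a$ are at distance at most $\sqrt{2|F-a|}$. The mean of this distance is at most $\sqrt2\,d^{-1/4}$. Passing to $k$-fold density matrices in trace norm multiplies it by at most $2k$. ∎

## V. Simulating Noisy Copies from Noisy Parities

Fix a subspace $L\le\mathbb F_2^n$ of dimension $t$, and let

$$
p_{L,\mu}=(1-\mu)\,\mathrm{Unif}(L)+\mu\,\mathrm{Unif}(\mathbb F_2^n).
$$

We show how to use a learner to recover $L$ from samples of $p_{L,\mu}$. LPN is the case in which $L$ is the graph of a linear map.

### A. The Hard States

Put $w=6\varepsilon$. Let $\phi$ be a uniform unit vector in $\operatorname{span}\{|y\rangle:y\in L\setminus\{0\}\}$, and define

$$
|\psi_\phi\rangle=\sqrt{1-w}\,|0^n\rangle+\sqrt w\,|\phi\rangle .
$$

This state is stabilized by $S_L=\{Z^z:z\in L^\perp\}$, where $L^\perp$ is the ordinary dual of $L$. Its nullity is therefore at most $t$. The weight $w$ is just large enough that an $\varepsilon$-accurate learner cannot ignore $\phi$.

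**Lemma V.1 (The answer is unique).** *With probability $1-o(1)$ as $t\to\infty$, every $g\notin S_L$ has $|\langle\psi_\phi|\sigma_g|\psi_\phi\rangle|\le1-w/2$. In that case $S_L$ is the only subspace of dimension at least $n-t$ with loss at most $\varepsilon$, both on $\psi_\phi$ and on $\mathcal E_\lambda(\psi_\phi)$.*

*Proof.* Write $\sigma_g\propto X^xZ^z$. If $x\notin L$, the expectation is zero. The Paulis with $x\in L$ restrict, up to sign, to $4^t$ operators on $\operatorname{span}\{|y\rangle:y\in L\}$. These are traceless unless $g\in S_L$, so for $g\notin S_L$ we have $|\mathbb E\langle\phi|\sigma_g|\phi\rangle|\le1/(2^t-1)$.

By Lévy's inequality and a union bound, except with probability $O(4^t)e^{-\Omega(2^t)}$ we have $|\langle\phi|\sigma_g|\phi\rangle|\le1/4$ for all such $g$, and $|\langle x|\phi\rangle|\le1/4$ for all $x$. If $x=0$, the expectation in $\psi_\phi$ then has modulus at most $1-w+w/4$. If $x\ne0$, it has modulus at most $\frac12\sqrt{w(1-w)}+w/4\le1/2$. This proves the first claim.

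A subspace containing some $g\notin S_L$ has loss at least $\frac12\big(1-(1-w/2)^2\big)\ge3w/8=9\varepsilon/4$ on $\psi_\phi$. Depolarizing noise multiplies the loss by $(1-\lambda)^2\ge9/16$, which leaves more than $\varepsilon$. ∎

### B. A Single Round

Copies of a random state look like a symmetrized list of random strings. This fact is familiar from pseudorandom states [21], and can be derived from Gaussian moments [22]. We need a version with nonuniform strings and a coherent component on $|0^n\rangle$.

Given $a$, put

$$
\beta=1-a+aw,\qquad \mu_a=\frac{1-a}{\beta}.
$$

**Algorithm 1 (Symmetrization).**

1. Draw $y_1,\dots,y_k$ independently. Each is $0^n$ with probability $1-\beta$, and otherwise a sample from $p_{L,\mu_a}$.
2. Output the uniform superposition of the distinct rearrangements of $|y_1,\dots,y_k\rangle$.

Step 2 is efficient because the list is known classically. Prepare the registers in order. Controlled on the first $i-1$ registers, put register $i$ in the state $\sum_y\sqrt{c_y/(k-i+1)}\,|y\rangle$, where $c_y$ counts the unused occurrences of $y$ in the list. The counts are computed from the earlier registers and then uncomputed. This takes time $\mathrm{poly}(n,k,\ln(1/\delta))$ for error $\delta$.

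**Lemma V.2.** *Let $\Xi$ be the average output of Algorithm 1. If $k\le2^{t/2}$, then*

$$
\|\Xi-\mathbb E_\phi\Theta_a(\psi_\phi)\|_1=O(k2^{-t/2}).
$$

*Proof idea.* The tilted state is close to a vector with independent Gaussian coordinates. The signal $\phi$ and the error $u$ add their variances, and the result is proportional to $p_{L,\mu_a}$. Independent phases then make the $k$-copy state diagonal in the occupation basis.

*Proof.* Write $p=p_{L,\mu_a}$, and note that $p(y)\le2^{-t}$ for every $y$.

*Gaussian coupling.* Let $\gamma_1,\gamma_2$ be independent centered circular complex Gaussian vectors with covariances $2^{-t}\sum_{y\in L}|y\rangle\langle y|$ and $I/d$. Realize $\phi$ as the normalized projection of $\gamma_1$ orthogonal to $|0^n\rangle$. Realize $u$ as the normalized projection of $\gamma_2$ orthogonal to $|\psi_\phi\rangle$.

For a Gaussian with covariance $I/d'$ in dimension $d'$, its projection $\gamma'$ onto a hyperplane moves it by mean square $1/d'$. Also $\mathbb E(\|\gamma'\|-1)^2\le\mathbb E(\|\gamma'\|^2-1)^2=1/d'$. So $\mathbb E\|\phi-\gamma_1\|^2$ and $\mathbb E\|u-\gamma_2\|^2$ are both $O(2^{-t})$.

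Define a vector $\xi$ by

$$
\xi_0=\sqrt{1-\beta},\qquad \xi_y=\big(\sqrt{aw}\,\gamma_1+\sqrt{1-a}\,\gamma_2\big)_y\quad(y\ne0).
$$

Since $1-\beta=a(1-w)$, the tilted state $\chi$ of $\psi_\phi$ satisfies $\mathbb E\|\chi-\xi\|^2=O(2^{-t})$. The coordinates $\xi_y$, $y\neq0$, are independent circular Gaussians of variance $\beta p(y)$. In particular $\mathbb E|\xi_y|^{2c}=c!\,(\beta p(y))^c$.

*Norm moments.* Expand $\mathbb E\|\xi\|^{2j}=\sum_{y_1,\dots,y_j}\mathbb E\prod_i|\xi_{y_i}|^2$. Appending an index $y\ne0$ that has already occurred $c$ times multiplies a term by $(c+1)\beta p(y)$. Appending $0$ multiplies it by $1-\beta$. After $i$ indices, these multipliers sum to at most $1+i2^{-t}$. Thus

$$
\mathbb E\|\xi\|^{2j}\le e^{j^22^{-t}}.
\tag{7}
$$

Telescoping gives

$$
\big\||\chi\rangle\langle\chi|^{\otimes k}-|\xi\rangle\langle\xi|^{\otimes k}\big\|_1\le2k\|\chi-\xi\|\max(1,\|\xi\|)^{2k}.
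$$

By Cauchy–Schwarz and Eq. (7) with $j=2k$, the mean of the right side is $O(k2^{-t/2})$.

*Occupation basis.* For counts $\mathbf c=(c_y)$ summing to $k$, let $|\mathbf c\rangle$ be the normalized symmetric state with those counts. Then

$$
|\xi\rangle^{\otimes k}=\sum_{\mathbf c}\Big(\frac{k!}{\prod_yc_y!}\Big)^{1/2}\prod_y\xi_y^{c_y}\,|\mathbf c\rangle .
$$

The independent phases make $\mathbb E|\xi\rangle\langle\xi|^{\otimes k}$ diagonal in this basis, and $\Xi$ is diagonal by construction. The diagonal entries of both operators are at least

$$
\frac{k!}{\prod_yc_y!}\,(1-\beta)^{c_0}\prod_{y\ne0}(\beta p(y))^{c_y}.
$$

These numbers sum to $(1-\beta p(0))^k\ge1-k2^{-t}$. Both operators have trace at most $1+O(k^22^{-t})$, by Eq. (7). Their distance is therefore $O(k^22^{-t})=O(k2^{-t/2})$. ∎

Now set

$$
\Omega_\phi=\mathcal E_\lambda(\psi_\phi)^{\otimes k},\qquad\bar\Omega=\mathbb E_\phi\Omega_\phi .
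$$

With $a=e^{-\tau}$, Lemmas IV.1, IV.2 and V.2 combine to give

$$
\big\|e^{\tau\mathcal L_{\rm rel}}(\Xi)-\bar\Omega\big\|_1=O(k2^{-t/4}).
\tag{8}
$$

### C. From Rounds to Learners

Equation (8) simulates a round with a fresh $\phi$, while the learner is promised the same $\phi$ in all rounds. A learner with limited quantum memory cannot tell the difference. This is the only place where the memory bound is used.

**Lemma V.3.** *Run a $(k,m)$-learner of time $T$ in two experiments. In the first, one random $\phi$ is drawn and every round receives $\Omega_\phi$. In the second, every round receives $\bar\Omega$. The output distributions differ in total variation by*

$$
O\Big(T\sqrt{(2^m+T)\,2^{-t}}\Big).
$$

*Proof.* In hybrid $j$, the first $j$ rounds receive $\Omega_\phi$ and the others receive $\bar\Omega$. Let $\omega_\phi=\sum_y|y\rangle\langle y|\otimes\omega_{\phi,y}$ be the memory after $j$ rounds. Here $y$ takes $2^{O(T)}$ values, and $\omega_{\phi,y}\succeq0$ acts on $m$ qubits. Hybrids $j$ and $j+1$ apply the same channel, independent of $\phi$, to the memory and the next block. So their distance is at most

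$$
\big\|\mathbb E_\phi\,\omega_\phi\otimes(\Omega_\phi-\bar\Omega)\big\|_1=\sum_y\mathbb E_\phi\operatorname{tr}\big[O_y\big(\omega_{\phi,y}\otimes(\Omega_\phi-\bar\Omega)\big)\big]
\tag{9}
$$

for some Hermitian contractions $O_y$ that do not depend on $\phi$.

Define Hermitian $m$-qubit matrices $W_y(\phi)$ by

$$
\langle z|W_y(\phi)|z\rangle=\operatorname{tr}\big[O_y\big(|z\rangle\langle z|\otimes(\Omega_\phi-\bar\Omega)\big)\big].
$$

Since $\sum_y\operatorname{tr}\omega_{\phi,y}=1$, the quantity in Eq. (9) equals $\mathbb E\sum_y\operatorname{tr}[\omega_{\phi,y}W_y(\phi)]\le\mathbb E\max_y\|W_y(\phi)\|_\infty$.

Take a $1/4$-net of the unit sphere of $\mathbb C^{2^m}$ with $2^{O(2^m)}$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net [20]. For fixed $y$ and $z$, the function $\langle z|W_y(\phi)|z\rangle$ has mean zero. It is $2k$-Lipschitz, because $\|\Omega_\phi-\Omega_{\phi'}\|_1\le2k\|\phi-\phi'\|$. Equation (4) with $d'=2^t-1$ gives

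$$
\mathbb E\max_y\|W_y(\phi)\|_\infty=O\Big(k\sqrt{(2^m+T)2^{-t}}\Big).
$$

Sum this over the at most $T/k$ rounds. ∎

### D. End-to-End Guarantees

*Proof of Theorem II.4.*

*Recovering a subspace.* Consider first a learner for depolarizing noise, and suppose we have samples of $p_{L,\mu}$. With $a=e^{-\tau}$,

$$
\frac{\mu_a}{1-\mu_a}=\frac{e^\tau-1}{w}\ge\frac{\lambda}{6\varepsilon k}=\frac\mu{1-\mu}.
$$

So $\mu_a\ge\mu$. We obtain samples of $p_{L,\mu_a}$ by replacing each given sample with a uniform string with probability $(\mu_a-\mu)/(1-\mu)$.

For each round of the learner, run Algorithm 1 on fresh samples and apply $e^{\tau\mathcal L_{\rm rel}}$, with total implementation error $1/(100T)$. Neither operation uses $L$. Since $T\ge nk$, the whole simulation takes time $T^{O(1)}$.

On true copies of $\mathcal E_\lambda(\psi_\phi)$, the learner outputs $S_L$ with probability at least $2/3-o(1)$, by Lemma V.1. By Lemma V.3 and Eq. (8), the simulation changes this probability by at most

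$$
O\Big(T\sqrt{(2^m+T)2^{-t}}\Big)+O(T2^{-t/4})+\frac1{100}.
$$

For $T\le2^{(t-m)/5}$, the first two terms tend to zero as $t-m\to\infty$. We therefore recover $S_L$, and hence $L$, with probability at least $3/5$.

*Depolarizing noise.* Put $r=n-t$, $q=2^r$ and $N=\lfloor t/r\rfloor$. Write an $\mathrm{LPN}_q(N,\mu)$ sample as $(N+1)r$ bits, using a basis of $\mathbb F_q$ over $\mathbb F_2$, and append $t-Nr$ uniform bits. The result has law $p_{L,\mu}$, where

$$
L=\{(x,s\cdot x):x\in\mathbb F_q^N\}\times\mathbb F_2^{t-Nr}.
$$

This subspace has dimension $t$ and determines $s$.

*Pauli noise.* Carry out the construction on $t+1$ qubits, so that $q=2$ and $N=t$. Append $n-t-1$ noiseless qubits in the state $|0\rangle$ to every copy. The ideal state still has nullity at most $t$. Depolarizing the first $t+1$ qubits is a Pauli channel with total error probability at most $\lambda$.

The answer remains unique. If $\sigma_g$ acts as $X$ or $Y$ on an appended qubit, then $\{0,g\}$ has loss $\frac12\operatorname{tr}\rho^2\ge9/32>\varepsilon$. Otherwise it has the same loss as its restriction to the first $t+1$ qubits. The only valid output is therefore generated by $S_L$ and the $Z$ operators on the appended qubits. ∎

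*Proof of Theorem II.7.* Work on $t+1$ qubits and pad as above. Take $a=1-\lambda$, and let $\chi$ be the tilted state of $\psi_\phi$. It meets the fidelity promise, and $\mu_a\ge\lambda/(\lambda+6\varepsilon)$. One run of Algorithm 1 with $k=T$ supplies all the copies the algorithm can use, with error $O(T2^{-t/2})=o(1)$ by Lemma V.2. By Lemma V.1, a correct output reveals $L$, except with probability $o(1)$. ∎

**Remark V.4 (Few copies suffice).** Let $t=n-1$ with $\lambda,\varepsilon$ constant. By Lemma V.1, $\operatorname{tr}(\rho Z^z)$ equals $1-\lambda$ for the nonzero $z\in L^\perp$, and is smaller by a constant for every other $z\neq0$. Hoeffding's inequality and a union bound show that $O(n)$ single copies, measured in the computational basis, determine $L$. The hardness of these states is thus entirely a matter of running time.

## VI. Learning Algorithms

The algorithms retain the finder–verifier division of Ref. [1]. The finder first spends each round on purification, which lowers the corruption rate to $O(\lambda/k)$. It then needs a single uncorrupted batch of $O(t/\varepsilon)$ samples, and obtains one by repetition, as in Prange's decoder [11].

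### A. Purified Bell Difference Samples

The largest eigenvalue of $\rho$ is $p_1\ge1-\lambda\ge3/4$, so it is simple. Let $v$ be its eigenvector and $V=|v\rangle\langle v|$. Every element of $S$ commutes with $\rho$, and therefore stabilizes $v$ up to sign.

Let $Q$ be the Bell difference distribution of $V$. By Eq. (3), its Fourier transform equals one on $S$ and vanishes outside $C(S)$. So $Q$ is supported on $C(S)$ and is invariant under translation by $S$. Define

$$
\operatorname{esc}(H)=1-Q(C(H))=1-\mathop{\mathbb E}_{g\in H}\langle v|\sigma_g|v\rangle^4 .
$$

Under Pauli noise, $v$ may be much farther from $\psi$ than the accuracy $\varepsilon$ allows. Nevertheless, the two states have the same approximate symmetries up to constant factors.

**Lemma VI.1.** *For every subspace $H$,*

$$
\tfrac19\Delta_\rho(H)\le\operatorname{esc}(H)\le16\,\Delta_\rho(H).
$$

*Proof.* Fix $g$, and let a prime denote conjugation by $\sigma_g$. Put $\delta_\psi=\|\psi-\psi'\|_\infty$ and $\delta_v=\|V-V'\|_\infty=\|(I-V')v\|$. Averaging over $g\in H$, we have $\Delta_\psi(H)=\mathbb E\delta_\psi^2$ and

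$$
\mathbb E\delta_v^2\le\operatorname{esc}(H)=\mathbb E\big[1-(1-\delta_v^2)^2\big]\le2\,\mathbb E\delta_v^2 .
$$

Next, $(\rho-\rho')v=(p_1I-\rho')v$. The operator $p_1I-\rho'$ annihilates $\sigma_gv$, and its other eigenvalues lie in $[1/2,1]$. Hence

$$
\delta_v/2\le\|(\rho-\rho')v\|\le\delta_v .
\tag{10}
$$

The left inequality and Eq. (1) give $\Delta_\rho(H)\ge\mathbb E\delta_v^2/8\ge\operatorname{esc}(H)/16$.

For the other direction, write $\mathcal E=\frac34\mathrm{id}+\frac14\mathcal N$ with $\mathcal N$ a channel. From $\frac34\le p_1\le\frac34|\langle\psi|v\rangle|^2+\frac14$ we get $|\langle\psi|v\rangle|^2\ge2/3$.

The operator $Y=\psi-\psi'$ is $\delta_\psi$ times a difference of two orthogonal pure states, whose span contains $|\psi\rangle$. So $\|Yv\|\ge\delta_\psi\sqrt{2/3}$ and $\|\mathcal N(Y)\|_\infty\le\delta_\psi$. Pauli channels commute with Pauli conjugation, so $\rho-\rho'=\mathcal E(Y)$. Equation (10) now gives

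$$
\delta_v\ge\Big(\tfrac34\sqrt{2/3}-\tfrac14\Big)\delta_\psi\ge\delta_\psi/3 .
$$

Thus $\Delta_\rho(H)\le\Delta_\psi(H)\le9\operatorname{esc}(H)$. ∎

**Lemma VI.2 (Sampler).** *For $k\ge2$, a $(k,0)$-learner can draw independent samples from a distribution $\tilde Q=(1-\eta)Q+\eta Q'$, in expected time $\mathrm{poly}(n,k)$ per sample, where*

$$
\eta\le0.7,\qquad\eta\le\bar\eta:=2^{11}\lambda/k .
$$

*Under depolarizing noise, $Q'$ can be taken to be uniform.*

The sampler uses the recursive swap test of Refs. [8, 9], and the proof is in Appendix A. Below, samples are always drawn from $\tilde Q$. A sample is *ideal* if it comes from the component $Q$.

### B. Candidate Verification

By Eq. (1), swap tests estimate $\Delta_\rho(H)$ to within $\zeta=\varepsilon/(16n)$, with failure probability $\delta$, in $O(\zeta^{-2}\ln(1/\delta))$ rounds. We choose $\delta$ so that all estimates in a run are accurate with probability $0.99$. For the analysis, replace any inaccurate estimate by the true value. This changes the run with probability at most $0.01$. Stopping at $100$ times the bound on the expected running time costs another $0.01$.

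Following Ref. [1], to *offer* $g$ to the current subspace $H$ means the following. Estimate the losses of $H$ and $H+\operatorname{span}\{g\}$, and adjoin $g$ if the estimates differ by at most $2\zeta$.

**Observation VI.3.** *An offer of $g\in S+H$ is always accepted. Any sequence of offers raises the loss by at most $\varepsilon/2$.*

*Proof.* The first claim follows from Eq. (2). An accepted offer raises the loss by at most $4\zeta$, and $H$ can grow at most $2n$ times. ∎

### C. Compression under Arbitrary Pauli Noise

**Algorithm 2 (Compression).** Let $M=\lceil144t/\varepsilon\rceil$. Repeat the following trial up to $\lceil20e^{2\bar\eta M}\rceil$ times.

1. Draw $M$ samples, let $B$ be their span, and set $H=\operatorname{rad}(B)$. Abandon the trial if the estimated loss of $H$ exceeds $3\varepsilon/8$.
2. Draw $16n$ more samples. For each sample $b$ with $(b+B)\cap C(B)$ nonempty, offer one element of this set.
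3. If $\dim H\ge n-t$, return $H$.

*Proof idea.* Spanning $S$ takes about $n$ samples, which is too many to hope that all are ideal. But only the $2t$-dimensional quotient $C(S)/S$ has to be spanned without error. Once $B$ covers most of that quotient, each further sample can be reduced to a candidate stabilizer and verified separately.

*Proof of Theorem II.5(a).* A trial that passes step 1 starts with loss at most $\varepsilon/2$. By Observations VI.3 and III.1, any returned subspace has loss at most $\varepsilon$ and is commuting. It remains to show that some trial returns.

*Step 1.* All $M$ samples are ideal with probability $(1-\eta)^M\ge e^{-2\bar\eta M}$, where we used $\eta\le0.7$. Condition on this event, so that $B\subseteq C(S)$. Put $A=C(B+S)$. Lemma III.2, applied in $C(S)/S$, gives

$$
\mathbb E\operatorname{esc}(A)=\mathbb E[1-Q(B+S)]\le2t/M\le\varepsilon/72 .
$$

With probability at least $1/2$, therefore, $\operatorname{esc}(A)\le\varepsilon/36$. Condition on this as well. Since $\operatorname{rad}(B)\subseteq C(B)\cap C(S)=A$, Lemma VI.1 gives $\Delta_\rho(\operatorname{rad}B)\le\varepsilon/4$. The trial passes step 1.

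*Step 2.* Call a sample *useful* if it is ideal and lies in $B+S$. This has probability at least $0.3(1-\varepsilon/36)\ge1/4$. By the translation invariance of $Q$, a useful sample is uniform in $(B+S)/B$.

If $b\in s+B$ with $s\in S$, then $s\in C(B)$, and so

$$
(b+B)\cap C(B)=s+\operatorname{rad}(B)\subseteq S+H .
$$

The offer made for a useful sample is therefore accepted, and afterwards $b\in H+B$.

The space $(B+S)/B$ has fewer than $2^n$ hyperplanes. A sample is useful and outside a given hyperplane with probability at least $1/8$. So the useful samples span $(B+S)/B$, except with probability $2^n(7/8)^{16n}\le1/2$.

In that case every $s\in S$ can be written as $h+b'$ with $h\in H$ and $b'\in B$. The algorithm maintains $H\subseteq C(B)$, so $b'=s+h\in B\cap C(B)\subseteq H$. Hence $S\subseteq H$, and the trial returns.

*Repetition.* Each trial returns with probability at least $\frac14e^{-2\bar\eta M}$. All trials fail with probability at most $e^{-5}$, so the overall success probability is at least $0.97$. Finally, $\bar\eta M=O(\kappa t)$. ∎

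### D. From Compression to Containment

Algorithm 2 may stop at a subspace of the right dimension that misses part of $S$. The next lemma recovers all of $S$ by enumerating the ways in which a stabilizer can anticommute with a few corrupted samples. Write $\binom\ell{\le K}=\sum_{i\le K}\binom\ell i$.

**Lemma VI.4 (Completion).** *Let $H_0$ be commuting, with $S\subseteq C(H_0)$ and $\dim C(H_0)/H_0\le\ell$. Let $G\subseteq C(H_0)$ be a set with $Q(G)\ge1-\varepsilon/36$ and $\tilde Q(G\setminus C(S))\le\theta$. Put*

$$
M=\lceil3000\ell/\varepsilon\rceil,\qquad K=\lfloor25M\theta\rfloor .
$$

*With $M$ samples, $M$ membership tests for $G$, and at most $\binom\ell{\le K}$ offers, one can find a commuting $H\supseteq S$ of loss at most $\varepsilon$, with probability at least $23/25$.*

*Proof.* Draw $M$ samples and keep those in $G$. Let $B$ be spanned by $H_0$ and the kept samples, and start from $H=C(B)$.

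Apply Lemma III.2 to the vector that equals the class of $b$ in $C(H_0)/H_0$ when $b\in G$, and is zero otherwise. Since $\tilde Q\ge0.3\,Q$,

$$
\mathbb E\,Q(G\setminus B)\le\frac{\ell}{0.3M}\le\frac\varepsilon{900}.
$$

Except with probability $1/25$, we then have $Q(G\setminus B)\le\varepsilon/36$. So $\operatorname{esc}(H)=1-Q(B)\le\varepsilon/18$, and the initial loss is at most $\varepsilon/2$ by Lemma VI.1. By Markov's inequality, except with probability $1/25$, at most $K$ kept samples lie outside $C(S)$.

Choose kept samples $b_1,\dots,b_j$ that form a basis of $B/H_0$, so $j\le\ell$. The linear map

$$
\pi:C(H_0)\to\mathbb F_2^j,\qquad \pi(g)=(\langle g,b_i\rangle)_{i\le j},
$$

has kernel $C(B)$, and is onto by a dimension count. For each vector of Hamming weight at most $K$, offer one preimage.

For $s\in S$, the vector $\pi(s)$ has weight at most $K$. Its chosen preimage lies in $s+C(B)\subseteq S+H$ and is accepted, after which $s\in H$. Observations VI.3 and III.1 finish the proof. ∎

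*Proof of Theorem II.5(b).* Let $H_0$ be the output of Algorithm 2 at accuracy $\varepsilon/576$. By Eq. (2) and Observation III.1, $H_0+S$ is commuting, so $S\subseteq C(H_0)$. By Lemma VI.1, $Q(C(H_0))\ge1-\varepsilon/36$.

Apply Lemma VI.4 with $G=C(H_0)$, $\ell=2t$ and $\theta=\bar\eta$. Then $K=O(\kappa t)$. With $z=\min(1,\kappa)$, the number of offers is at most

$$
\binom{2t}{\le K}\le(1+z)^{2t}z^{-K}=e^{O(\kappa t\ln(2+1/\kappa))}.
$$

The failure probabilities sum to less than $1/3$. ∎

### E. Guarantees under Depolarizing Noise

Corrupted samples are now uniform, and most of them can be removed by a polynomial filter. The filter is due to Chen, De and Vijayaraghavan [23], and Zabokritskiy [5] applied it to Bell samples at constant degree. We let the degree grow with $n/(n-t)$ and $\kappa$, and combine the filter with Lemma VI.4, which avoids a search over $2^t$ candidates.

Let $\Phi(b)$ list the values at $b$ of all squarefree monomials of degree at most $D$. We use the following rank bound [23, Lemma 19], which derives from Ref. [24]: *if $G\subseteq\mathbb F_2^{2n}$ has at least $2^j$ points, for an integer $j$, then $\dim\operatorname{span}\Phi(G)\ge\binom j{\le D}$.*

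*Proof of Theorem II.5(c).* Put $r=n-t$, $\bar\kappa=\bar\eta/\varepsilon=2^{11}\kappa$, and

$$
D=\Big\lceil\frac{16n}r\ln(1+10^5\bar\kappa)\Big\rceil\le1+O\Big(\frac nr\ln(1+\kappa)\Big).
$$

It suffices to achieve time $n^{O(D)}\mathrm{poly}(n,k,1/\varepsilon)$. If $D>n/2$, start from $H=\{0\}$ and offer all $4^n\le16^D$ labels. From now on assume $D\le n/2$.

Put $n_1=n+t$ and $R=\binom{n_1}{\le D}$. Draw $M_0=\lceil3000R/\varepsilon\rceil$ samples. Let $G$ be the set of all $b$ such that $\Phi(b)$ lies in the span of their feature vectors. Membership in $G$ is decided by linear algebra in time $n^{O(D)}/\varepsilon$.

*Most ideal samples pass.* Since $\dim C(S)\le n_1$, the set $\Phi(C(S))$ spans at most $R$ dimensions. Lemma III.2 gives $\mathbb E[1-Q(G)]\le R/(0.3M_0)\le\varepsilon/900$. So $Q(G)\ge1-\varepsilon/36$, except with probability $1/25$.

*Few uniform samples pass.* The expected number of nonideal samples is at most $3001\bar\kappa R$. Except with probability $1/25$, there are fewer than $10^5\bar\kappa R$ of them, and then

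$$
\dim\operatorname{span}\Phi(G)<(1+10^5\bar\kappa)R .
$$

Let $n_2=2n-\lfloor r/2\rfloor$. Then $n_2/n_1\ge1+r/(4n)\ge e^{r/(8n)}$, and $\binom{n_2}i\ge(n_2/n_1)^i\binom{n_1}i$. The weights $\binom{n_1}i$ increase on $0\le i\le D$, so the mean of $i$ under these weights is at least $D/2$. Jensen's inequality gives

$$
\binom{n_2}{\le D}\ge R\,(n_2/n_1)^{D/2}\ge Re^{Dr/(16n)}\ge(1+10^5\bar\kappa)R .
$$

By the rank bound, $|G|<2^{n_2}$. Since $Q'$ is uniform, $\tilde Q(G\setminus C(S))\le\theta:=\bar\eta\,2^{-\lfloor r/2\rfloor}$.

*Completion.* Apply Lemma VI.4 with $H_0=\{0\}$ and $\ell=2n$. Then $K=O(n\bar\kappa2^{-r/2})$. From $D\le n/2$ we have $\ln(1+\bar\kappa)\le Dr/(16n)\le r/32$, and so

$$
\bar\kappa\le(1+\bar\kappa)\ln(1+\bar\kappa)\le e^{r/32}\frac{Dr}{16n}.
$$

Hence $K=O(D\,re^{r/32}2^{-r/2})=O(D)$, and there are $n^{O(D)}$ offers. The total failure probability is at most $4/25+0.02<1/3$. ∎

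## VII. Conclusion and Outlook

The time needed to learn stabilizer structure from noisy copies is set by $\kappa=\lambda/(\varepsilon k)$. The factor $1/\varepsilon$ arises because the relevant information may occupy only an $\varepsilon$ fraction of the state. The factor $1/k$ arises because a $1/k$ share of independent depolarizing noise acts identically on all copies in a round, where it cannot be told apart from a change of the state. Under the low-noise LPN assumption, an exponent proportional to $\kappa t$ is both necessary and sufficient for Compression under Pauli noise. When the error is coherent, all of it is shared, and the lower bound holds for every $k$.

Several gaps remain. The exponents for Containment and for depolarizing noise are determined only up to a logarithm. When $\kappa$ is constant, the optimal time under Pauli noise lies between $e^{\Omega(t/\ln t)}$ and $2^{O(t)}$, up to polynomial factors. Closing that gap from above would need an analogue of the Blum–Kalai–Wasserman algorithm [25] for worst-case states. Our algorithms are analyzed for $\lambda\le1/4$, and we have not optimized this constant. Finally, the hard states have a random $t$-qubit core, and the hard channel has high entropy. We do not know whether the lower bound extends to states prepared with $O(t)$ non-Clifford gates, or to independent single-qubit noise.

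## References

1. L. Tang and T. Steckmann, Learning noise-robust stabilizer structure via Bell sampling, arXiv:2610.03307.
2. A. Montanaro, Learning stabilizer states by Bell sampling, arXiv:1707.04012.
3. S. Grewal, V. Iyer, W. Kretschmer, and D. Liang, Efficient learning of quantum states prepared with few non-Clifford gates, arXiv:2305.13409.
4. D. Hangleiter and M. J. Gullans, Bell sampling from quantum circuits, Phys. Rev. Lett. **133**, 020601 (2024).
5. A. L. Zabokritskiy, Stabilizer learning under global depolarizing noise with polynomial copies and $2^t$ time, arXiv:2611.03324.
6. S. Chen, W. Gong, Q. Ye, and Z. Zhang, Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation, STOC (2025).
7. A. Gollakota and D. Liang, On the hardness of PAC-learning stabilizer states with noise, arXiv:2102.05174.
8. A. M. Childs, H. Fu, D. Leung, Z. Li, M. Ozols, and V. Vyas, Streaming quantum state purification, Quantum **9**, 1603 (2025).
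9. D. Grier, D. Leung, Z. Li, H. Pashayan, and L. Schaeffer, Streaming quantum state purification for general mixed states, arXiv:2503.22644.
10. M. Brennan, G. Bresler, and W. Huleihel, Reducibility and computational lower bounds for problems with planted sparse structure, COLT (2018).
11. E. Prange, The use of information sets in decoding cyclic codes, IRE Trans. Inf. Theory **8**, 5 (1962).
12. A. Esser, R. Kübler, and A. May, LPN decoded, CRYPTO (2017).
13. H. Liu, X. Wang, K. Yang, and Y. Yu, The hardness of LPN over any integer ring and field for PCG applications, EUROCRYPT (2024).
14. M. Alekhnovich, More on average case vs approximation complexity, FOCS (2003).
15. G. Cho and D. Kim, Single-copy stabilizer learning: average case and worst case, arXiv:2604.24099.
16. S. Chen, J. Li, and A. Liu, An optimal tradeoff between entanglement and copy complexity for state tomography, arXiv:2402.16353.
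17. S. Arunachalam and L. Schatzki, Optimal stabilizer testing and learning with limited quantum memory, arXiv:2607.02444.
18. S. Chen, W. Gong, J. Haferkamp, and Y. Quek, Information-computation gaps in quantum learning via low-degree likelihood, arXiv:2505.22743.
19. A. Gheorghiu, D. Jacobs, S. Mehraban, and A. Motamedi, Quantum state isomorphism problems for groups, arXiv:2605.12615.
20. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Chaps. 4 and 5.
21. Z. Ji, Y.-K. Liu, and F. Song, Pseudorandom quantum states, CRYPTO (2018).
22. A. W. Harrow, The church of the symmetric subspace, arXiv:1308.6595.
23. A. Chen, A. De, and A. Vijayaraghavan, Learning a mixture of two subspaces over finite fields, arXiv:2010.02841.
24. I. Ben-Eliezer, R. Hod, and S. Lovett, Random low-degree polynomials are hard to approximate, Comput. Complexity **21**, 63 (2012).
25. A. Blum, A. Kalai, and H. Wasserman, Noise-tolerant learning, the parity problem, and the statistical query model, J. ACM **50**, 506 (2003).

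## Appendix A: Proof of Lemma VI.2

Set $\varrho_0=\rho$. To make one copy of $\varrho_{j+1}$, make two copies of $\varrho_j$ and apply a swap test. On the symmetric outcome keep one register. Otherwise discard both and try again. Then

$$
\varrho_{j+1}=\frac{\varrho_j+\varrho_j^2}{1+\operatorname{tr}\varrho_j^2}.
$$

*Error.* Let $f_j=1-\langle v|\varrho_j|v\rangle$ and $o_j=f_j/(1-f_j)$, so that $o_0\le4\lambda/3\le1/3$. Before normalization, the weight on $v$ at the next level is $(1-f_j)(2-f_j)$, and the remaining weight is at most $f_j+f_j^2$. Hence

$$
o_{j+1}\le o_j\,\frac{1+2o_j}{2+o_j}.
$$

For $o_j\le1/3$ the fraction is at most $5/7$. So $o_j$ decreases and $\sum_jo_j\le7/6$. The fraction is also at most $\frac12(1+\frac32o_j)$. Therefore

$$
f_j\le o_j\le2^{-j}o_0\,e^{7/4}\le8\lambda\,2^{-j}.
$$

*Cost.* The test at level $j$ passes with probability $(1+\operatorname{tr}\varrho_j^2)/2\ge1-f_j=1/(1+o_j)$. One copy of $\varrho_j$ thus consumes at most $2^je^{7/6}<4\cdot2^j$ copies of $\rho$ in expectation.

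Choose $j=\max\{0,\lfloor\log_2(k/16)\rfloor\}$, so that $f_j\le256\lambda/k$. The $k$ copies of one round yield two copies of $\varrho_j$ with probability at least $1/2$. This follows from Markov's inequality when $j\ge1$, and is certain when $j=0$. The number of copies consumed depends only on the test outcomes, and given those outcomes the two outputs are exactly $\varrho_j^{\otimes2}$.

In a successful round, measure the pair in the Bell basis. Adding the outcomes of two successful rounds gives a Bell difference sample of $\varrho_j$. No quantum memory is kept between rounds.

*Distribution.* We can write $\varrho_j=(1-f_j)V+f_j\varrho'$ for a state $\varrho'$. A difference sample uses four copies, so it contains $Q$ with weight $1-\eta=(1-f_j)^4\ge(3/4)^4>0.3$. Also $\eta\le4f_j\le\bar\eta$.

Under depolarizing noise, $V=\psi$ and $\varrho_j=\mathcal E_{\lambda_j}(\psi)$, where $f_j=\lambda_j(1-1/d)$. Thus $\lambda_j\le\min\{\lambda,2f_j\}$. By Eq. (3), the sample has law $(1-\eta)Q+\eta\,\mathrm{Unif}$ with $1-\eta=(1-\lambda_j)^4>0.3$. In this case $\eta\le8f_j\le\bar\eta$. ∎
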